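\documentclass[11pt,centertags,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE A short convergence proof for a shrinking projection method for split equilibrium and fixed point problems\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip
\noindent\textbf{Abstract}: We give a short proof of the strong convergence theorem of Ghaffar, Ullah, Khan and Mumtaz for finitely many split equilibrium problems and total asymptotically strict pseudo contractions. One inequality keeps the solutions inside the shrinking sets and controls both resolvent steps. Neither weak convergence nor a demiclosedness principle is used. The theorem is false as printed: the sets must be nested, the error terms must be finite, and for two or more mappings the exponent $n$ can give a wrong limit. We prove the full conclusion for the customary cyclic exponent $\lceil n/N\rceil$. The same proof shows exactly when it holds, for all starting points, with the exponent $n$.

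\section{Introduction and Preliminaries}

All Hilbert spaces in this note are real, and $x_n\to x$ means convergence in norm. Let $C$ be a nonempty subset of a Hilbert space, and write $F(S)$ for the fixed point set of a mapping $S:C\to C$. We call $S$: (i) uniformly $\Theta$-Lipschitzian if $\|S^nx-S^ny\|\le\Theta\|x-y\|$; (ii) a $(k,\{\lambda_n\},\{\mu_n\},\xi)$-total asymptotically strict pseudo contraction if
\begin{equation}
\|S^nx-S^ny\|^2\le\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2+\lambda_n\xi(\|x-y\|)+\mu_n.
\label{total}
\end{equation}
Both inequalities are required for all $x,y\in C$ and $n\ge1$. Here $k\in[0,1)$, the numbers $\lambda_n,\mu_n\ge0$ tend to $0$, and $\xi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\xi(0)=0$.

\smallskip
\noindent\textbf{Remark 1.1.} Class (ii) is due to Yang et al.\ \cite{Yang}. It contains the strict pseudo contractions of Browder and Petryshyn \cite{BP} whose iterates satisfy the defining inequality with one constant $k$, and the asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}. By taking maxima, one may assume that the members of a finite family share $\Theta$, $k$, $\lambda_n$ and $\mu_n$.

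\smallskip
For a bifunction $f:C\times C\to\R$, put
\[
EP(f)=\{p\in C: f(p,y)\ge0\text{ for all }y\in C\}.
\]
Given $C\subseteq H_1$, $Q\subseteq H_2$, a second bifunction $g:Q\times Q\to\R$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem asks for $p\in EP(f)$ with $Ap\in EP(g)$. It was studied by He \cite{He}, and is closely related to the split problems of Censor, Gibali and Reich \cite{CGR} and Moudafi \cite{Moudafi}.

In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} introduced the shrinking projection method. In 2012, Bauschke, Chen and Wang \cite{BCW} showed that a Cauchy sequence argument makes demiclosedness unnecessary for this method. Hieu \cite[Theorem 3.2]{Hieu} and Zhou, Tan and Li \cite{ZTL} used the Cauchy argument for split problems. Their algorithms add two cuts at each step, which forces an intermediate iterate to converge as well.

In 2018, Ghaffar, Ullah, Khan and Mumtaz \cite[Theorem 3.1]{GUKM} stated a strong convergence theorem for a cyclic scheme with one cut per step, involving $N$ split equilibrium problems and $N$ mappings satisfying (i) and (ii). The printed statement cannot be proved, for three separate reasons; Example 3.3 gives a counterexample for each.
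\begin{enumerate}
\item The set $C_{n+1}$ is defined there with $z\in H_1$. This must read $z\in C_n$, as the proof in \cite{GUKM} assumes.
\item The error term $\theta_n$ contains a supremum over the solution set. It must be finite, which \cite{GUKM} assumes tacitly.
\item Step $n$ uses the $n$th power of $S_{n\,(\mathrm{mod}\,N)}$. Thus $S_N$ enters only through powers of $S_N^N$, and for $N\ge2$ the scheme can stop at a periodic point that is not fixed. The gap in \cite{GUKM} is the passage from (3.17) to (3.18).
\end{enumerate}
We adopt the intended readings in (1) and (2). For (3), we treat together the printed exponent $n$ and the exponent $\lceil n/N\rceil$ that is customary in cyclic schemes (see, for example, \cite{QCKS}). They coincide when $N=1$.

Our aim is a short and complete proof. Its Cauchy argument is the known one of \cite{BCW,Hieu}, and error terms such as $\theta_n$ go back to Kim and Xu \cite{KX}. The additional saving comes from treating the two resolvents together. When their inequalities are added, the image $Ap$ of the solution cancels, and we obtain a three-point estimate, of the kind familiar from proximal gradient methods, that contains both residuals. This replaces the two long expansions (3.2)--(3.3) and (3.12) of \cite{GUKM}, and no second cut is needed. All the iterates then have a common limit, and we test that single point. In particular, we need neither $\|x_n-S_ix_n\|\to0$, nor a limit inside a bifunction, nor convexity of the solution set.

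\section{Preliminaries}

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. We use the identities
\begin{gather}
2\langle a,b\rangle=\|a+b\|^2-\|a\|^2-\|b\|^2,\label{polar}\\
\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2,\label{convex}
\end{gather}
and the elementary property of the metric projection
\begin{equation}
\|z-P_Cx\|^2+\|P_Cx-x\|^2\le\|z-x\|^2\qquad(x\in H,\ z\in C).
\label{proj}
\end{equation}

\noindent\textbf{Condition 2.1.} The bifunction $f:C\times C\to\R$ satisfies, for all $x,y,z\in C$:
\begin{enumerate}
\item $f(x,x)=0$;
\item $f(x,y)+f(y,x)\le0$;
\item $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
\item $f(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}

Under this condition, for every $x\in H$ and $r>0$ there is a unique $u\in C$, denoted by $T_r^fx$, such that
\begin{equation}
f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C;
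\label{res}
\end{equation}
see \cite{BO} and \cite[Lemma 2.12]{CH}. This classical fact is needed to write the algorithm down, and it is the only result on equilibrium problems that we quote. By \eqref{res}, $T_r^fp=p$ if and only if $p\in EP(f)$. The next lemma is standard in monotone operator theory, and we include its proof.

\smallskip
\noindent\textbf{Lemma 2.2.} Let $f$ satisfy Condition 2.1.

(i) If $u=T_r^fx$ and $p\in EP(f)$, then $\langle u-p,x-u\rangle\ge0$.

(ii) If $z_n\to q$, $T_{r_n}^fz_n\to q$ and $\liminf r_n>0$, then $q\in EP(f)$.

\smallskip
\noindent\textbf{Proof.} Let $u=T_r^fx$ and $w=T_1^fz$. Test the inequality \eqref{res} for each of these points at the other one, and add. Since $f(u,w)+f(w,u)\le0$,
\[
\Big\langle u-w,\ \frac{x-u}{r}-(z-w)\Big\rangle\ge0.
\]
For (i), take $z=w=p$. For (ii), take $x=z_n$, $r=r_n$ and $z=q$. In the limit, $-\|q-w\|^2\ge0$, so $q=T_1^fq$. \hfill$\square$

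\section{Main results}

Let $[n]$ be the element of $\{1,\dots,N\}$ congruent to $n$ modulo $N$.

\smallskip
\noindent\textbf{Theorem 3.1.} Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of Hilbert spaces. For $1\le i\le N$, let $f_i:C\times C\to\R$ and $g_i:Q\times Q\to\R$ satisfy Condition 2.1, let $A_i:H_1\to H_2$ be bounded and linear, and let $S_i:C\to C$ be a uniformly $\Theta$-Lipschitzian $(k,\{\lambda_n\},\{\mu_n\},\xi_i)$-total asymptotically strict pseudo contraction. Put
\[
\Omega=\{z\in C: z\in EP(f_i),\ A_iz\in EP(g_i)\text{ for all }i\},\qquad
\F=\Omega\cap\bigcap_{i=1}^NF(S_i).
\]
Suppose that $\F\ne\emptyset$ and that:

(C1) $k\le\alpha_n\le b<1$, $\gamma>0$ and $\gamma L<1$, where $L=\max_i\|A_i\|^2$;

(C2) $r_n,s_n>0$, $\liminf r_n>0$ and $\liminf s_n>0$;

(C3) there are $M_i,M_i^*>0$ with $\xi_i(t)\le M_i^*t$ for all $t\ge M_i$.

\noindent Let either $m_n=\lceil n/N\rceil$ for all $n$, or $m_n=n$ for all $n$. Starting from $x_1\in C_1=C$, define, with $i=[n]$,
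\begin{equation}
\begin{aligned}
v_n&=T_{s_n}^{g_i}A_ix_n,\\
u_n&=T_{r_n}^{f_i}\big(x_n-\gamma A_i^*(A_ix_n-v_n)\big),\\
y_n&=\alpha_nu_n+(1-\alpha_n)S_i^{m_n}u_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}&=P_{C_{n+1}}x_1,
\end{aligned}
\label{alg}
\end{equation}
where
\[
\theta_n=(1-\alpha_n)\{\lambda_{m_n}\xi_i(M_i)+\lambda_{m_n}M_i^*D_n+\mu_{m_n}\},\qquad
D_n=\sup_{p\in\F}\|x_n-p\|.
\]
The numbers $\theta_n$ are understood to be finite: either $\F$ is bounded, or all $\lambda_n$ vanish and the term containing $D_n$ is omitted.

Then $x_n$, $u_n$ and $y_n$ converge strongly to one point $q\in\Omega$, and:

(a) If $m_n=\lceil n/N\rceil$, then $q=P_{\F}x_1$, the unique point of $\F$ nearest to $x_1$.

(b) If $m_n=n$, then $q$ lies in
\[
\F_*=\{z\in\Omega: S_i^{\,i}z=z=S_i^Nz\text{ for all }i\}\supseteq\F,
\]
and $q=P_{\F}x_1$ holds for every $x_1\in C$ if and only if $\F_*=\F$.

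\smallskip
\noindent\textbf{Proof.} \emph{Step 1: the basic inequality.} Suppose that $x_n$ is defined, and let $p\in\F$. In this step we drop the indices $n$ and $i=[n]$ where no confusion can arise. Lemma 2.2(i), applied to the two resolvents, gives
\[
\langle u-p,x-u\rangle-\gamma\langle Au-Ap,Ax-v\rangle\ge0,\qquad
\langle v-Ap,Ax-v\rangle\ge0.
\]
Add $\gamma$ times the second inequality to the first, and use \eqref{polar} twice:
\begin{align*}
0&\le2\langle u-p,x-u\rangle+2\gamma\langle v-Au,Ax-v\rangle\\
&\le\|x-p\|^2-\|u-p\|^2-\|x-u\|^2+\gamma\|A(x-u)\|^2-\gamma\|Ax-v\|^2.
\end{align*}
Hence
\begin{equation}
\|u-p\|^2+R_n\le\|x-p\|^2,\qquad R_n:=(1-\gamma L)\|x-u\|^2+\gamma\|Ax-v\|^2.
\label{split}
\end{equation}
In particular $\|u-p\|\le\|x-p\|$, so $\xi(\|u-p\|)\le\xi(M)+M^*\|x-p\|$ by (C3). Now \eqref{convex} and \eqref{total} give
\[
\|y-p\|^2\le\|u-p\|^2-(1-\alpha)(\alpha-k)\|u-S^mu\|^2+\theta_n.
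\]
Since $\alpha\ge k$, this and \eqref{split} yield
\begin{equation}
\|y_n-p\|^2+R_n\le\|x_n-p\|^2+\theta_n\qquad(p\in\F).
\label{key}
\end{equation}

\emph{Step 2: the common limit.} The inequality defining $C_{n+1}$ is affine in $z$, and by \eqref{key} it holds on $\F$. By induction, every $C_n$ is closed, convex and contains $\F$, so \eqref{alg} is well defined. By \eqref{proj},
\begin{equation}
\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2\qquad(z\in C_n).
\label{cauchy}
\end{equation}
Taking $z\in\F$ shows that $\|x_n-x_1\|$ is bounded. Taking $z=x_l$ with $l\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Let $q\in C$ be its limit. Since $\{x_n\}$ is bounded and $m_n\to\infty$, we have $\theta_n\to0$. As $x_{n+1}\in C_{n+1}$,
\[
\|y_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\theta_n\to0,
\]
so $y_n\to q$. Now \eqref{key} forces $R_n\to0$. Therefore
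\begin{equation}
u_n\to q,\qquad A_{[n]}x_n-v_n\to0,\qquad
S_{[n]}^{m_n}u_n=u_n+\frac{y_n-u_n}{1-\alpha_n}\to q.
\label{limits}
\end{equation}
Also, \eqref{cauchy} gives $\|p-q\|^2+\|q-x_1\|^2\le\|p-x_1\|^2$ for all $p\in\F$. Thus $q=P_{\F}x_1$ as soon as $q\in\F$.

\smallskip
\emph{Step 3: identification of the limit.} Fix $i$, and let $n=i+jN$ with $j\to\infty$. By \eqref{limits}, the argument and the value of $T_{s_n}^{g_i}$ in \eqref{alg} both tend to $A_iq$, and those of $T_{r_n}^{f_i}$ both tend to $q$. Lemma 2.2(ii) gives $A_iq\in EP(g_i)$ and $q\in EP(f_i)$. As $i$ is arbitrary, $q\in\Omega$. Moreover, $\|S_i^{m_n}q-S_i^{m_n}u_n\|\le\Theta\|q-u_n\|$, so $S_i^{m_n}q\to q$.

In case (a) this says that $S_i^{j+1}q\to q$. By continuity, $S_iq=\lim_jS_i^{j+2}q=q$. Hence $q\in\F$, which proves (a).

In case (b) it says that $S_i^{i+jN}q\to q$, and applying $S_i^N$ gives $S_i^Nq=q$ in the same way. The sequence $S_i^{i+jN}q$ is then constant, so $S_i^{\,i}q=q$. Hence $q\in\F_*$, and $q=P_{\F}x_1$ if $\F_*=\F$. Conversely, if $x_1\in\F_*\setminus\F$, then induction gives $x_n=u_n=y_n=x_1$ and $C_n=C$ for all $n$, so $q=x_1\notin\F$. \hfill$\square$

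\medskip
\noindent\textbf{Corollary 3.2.} Let $C,Q,f_i,g_i,A_i$ be as in Theorem 3.1, and let $S_1,\dots,S_N:C\to C$ be nonexpansive. Assume that $\F$ is nonempty, possibly unbounded, and that (C1) and (C2) hold with $k=0$. Then the sequence \eqref{alg} with $m_n=\lceil n/N\rceil$ and $\theta_n=0$ converges strongly to $P_{\F}x_1$.

\smallskip
\noindent\textbf{Proof.} Apply Theorem 3.1(a) with $\Theta=1$, $\lambda_n=\mu_n=0$ and $\xi_i(t)=t$. \hfill$\square$

\medskip
The following example shows that each of the three points listed in Section 1 has to be addressed.

\smallskip
\noindent\textbf{Example 3.3.} Take $H_1=H_2=C=Q=\R$, $f_i=g_i=0$, $A_i=I$, $\gamma=\alpha_n=\frac12$, $r_n=s_n=1$ and $x_1=1$. Then $\Omega=\R$ and $u_n=x_n$. The mappings below are nonexpansive, and we take $k=0$, $\xi_i(t)=t$, $\mu_n=0$ and, except in (2), $\lambda_n=0$. In each case the stated hypotheses of \cite[Theorem 3.1]{GUKM} hold and $P_{\F}x_1=0$.
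\begin{enumerate}
\item Let $N=2$, $S_1=0$ and $S_2=I$, and define $C_{n+1}$ with $z\in H_1$. For either exponent and every even $n$, we have $y_n=x_n$, so $C_{n+1}=\R$ and $x_{n+1}=1$.
\item Let $N=1$, $S_1x=\min\{x,0\}$ and $\lambda_n=2^{-n}$. Then $\F=(-\infty,0]$ and $\theta_n=\infty$. No point is ever cut off, and $x_n=1$ for all $n$.
\item Let $N=2$, $S_1=I$, $S_2=-I$ and $m_n=n$. Then $\F=\{0\}$, but $S_{[n]}^n=I$ for every $n$. So $x_n=1$ for all $n$, whether or not the sets are nested.
\end{enumerate}

\noindent\textbf{Remark 3.4.} Apart from these three points, the hypotheses of \cite[Theorem 3.1]{GUKM} imply ours; note that $\|A_i\|^2$ is the spectral radius of $A_i^*A_i$. We did not use the upper semicontinuity of $g_i$, the summability of $\{\lambda_n\}$ and $\{\mu_n\}$, or the strict inequality $\inf\alpha_n>k$, all of which are assumed there. The proof in \cite{GUKM}, unlike the statement, uses $D_n=\sup_{p\in\F}\|x_n-p\|^2$ and the bound $\xi_i(t)\le M_i^*t^2$ for $t\ge M_i$. Our proof covers this variant too: the bound on $\xi$ in Step 1 becomes $\xi(M)+M^*\|x-p\|^2$, and nothing else changes.

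\smallskip
\noindent\textbf{Remark 3.5.} The condition $\F_*=\F$ in (b) is automatic for $N=1$. It also holds whenever $\|S_i^{m+1}z-S_i^mz\|\to0$ as $m\to\infty$ for all $i$ and all $z\in\Omega$. Indeed, if $z\in\F_*$ and $N$ divides $m$, this norm equals $\|S_iz-z\|$.

\end{document}
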